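# ADAPTIVE ADJUSTMENT OF PAST STEPS: CONVEX MINIMIZATION IN A BALL OR CUBE WITH $O(n\ln(1/\varepsilon))$ SUBGRADIENTS AND RANK-ONE UPDATES

Claude

*Autonomous unpublished manuscript*

A deterministic quasigradient method is proposed in which the multipliers of earlier steps are readjusted. It is proved to minimize any continuous convex function in an $n$-dimensional ball or cube, to relative accuracy $\varepsilon\le 1/2$, with $O(n\ln(1/\varepsilon))$ subgradients, $O(n^3\ln(1/\varepsilon))$ operations of exact real arithmetic, and $O(n^2)$ stored numbers. Its only matrix operations are rank-one updates and products with a vector. General convex domains and stochastic quasigradients are also treated.

---

Mirzoakhmedov and Uryas'ev /1/ adjust the step of the quasigradient method by the scalar product of a quasigradient and a displacement, and prove Cesàro convergence. They name two practical weaknesses: the method is unreliable for unsmooth functions, and it is slow at a ravine. We show that both disappear if scalar products of this kind are used to revise the steps *already taken*. The Cesàro mean then converges geometrically for every convex function, at a rate depending only on the dimension.

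In a cube, for $\varepsilon$ below an absolute constant, every deterministic first-order method needs $\Omega(n\ln(1/\varepsilon))$ subgradients in the worst case /2/. The known methods compare with this bound as follows.

- The ellipsoid method /2, 3/ makes one rank-one update per iteration, but takes $O(n^2\ln(1/\varepsilon))$ iterations. We know of no better general bound for other variable-metric methods with low-rank updates, such as Shor's $r$-algorithm /3/ or BFGS (see /4/).
- The methods of centres of gravity /2/ and inscribed ellipsoids /5/ attain the lower bound, with much more expensive iterations.
- Vaidya's method /6/ takes $O(n\ln(n/\varepsilon))$ iterations, each with a matrix inversion. Its total cost is $O(n^{\omega+1}\ln(n/\varepsilon))$, where $\omega$ is the exponent of the matrix multiplication used. This is the best deterministic bound known to us.
- Lee, Sidford and Wong /7/ reduced the cost to $n^3\ln^{O(1)}(n/\varepsilon)$, and Jiang, Lee, Song and Wong /8/ to $O(n^3\ln(n/\varepsilon))$. Both algorithms are randomized and rely on fast matrix multiplication. Evidence is given in /8/ that $n^2$ operations per iteration cannot be improved.

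Our method has the iteration count of the centre-of-gravity method and, on average over the run, the iteration cost of the ellipsoid method, both up to absolute constants. It gains a factor $n^{\omega-2}$ over /6/, which is $n$ for ordinary multiplication. It reaches the bound of /8/, with $\ln(1/\varepsilon)$ in place of $\ln(n/\varepsilon)$, without randomization or fast multiplication. We count arithmetic operations, comparisons and square roots on real numbers, excluding the work of the oracle. Rounding errors are not studied.

Several ingredients are borrowed. Matrices built from squares of subgradients go back to Shor /3/, and least-squares iterates occur in /9, 10/. Determinants as a measure of progress, and the deletion of unimportant cuts, come from /6/. Cuts whose slack has grown are re-examined in /11/. Our output is an accuracy certificate in the sense of /12/. The new elements, as far as we know, are the reflection (1.3) and the use of several determinants to pay for it.

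**1. Informal justification of the adjustment of past steps.** This section only explains the construction; the proofs do not depend on it.

Without projection, the quasigradient method started at the origin gives

$$x=-\sum_i\rho_i\xi^i,\qquad \bar x=\Big(\sum_i\rho_i\Big)^{-1}\sum_i\rho_ix^i, \tag{1.1}$$

where $\xi^i$ is the quasigradient at $x^i$. The estimate of $f(\bar x)-\min f$ in /1/ has $\sum\rho_i$ in its denominator. For geometric convergence this sum should grow geometrically while $x$ stays bounded. The terms of the first sum must then cancel more and more precisely, which suggests letting the old multipliers depend on the current point. We give each quasigradient a scale $\gamma_i>0$ and put

$$\rho_i=\gamma_i(1-t_i),\qquad t_i=\gamma_i(\xi^i,x^i-x). \tag{1.2}$$

When $x$ moves to $x'$, the multiplier $\rho_i$ receives the correction $\gamma_i^2(\xi^i,x'-x)$. Relations (1.1), (1.2) form a linear system for $x$, with matrix $H=I+\sum\gamma_i^2\xi^i(\xi^i)^{\mathsf T}$. A new quasigradient changes $H$ by a matrix of rank one.

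The multipliers must stay positive, so no $t_i$ may reach 1. But $\rho_i$ is a quadratic function of $\gamma_i$, and two different scales give the same multiplier. When $t_i$ becomes too large, we pass to the smaller one:

$$\gamma_i\ \longrightarrow\ \gamma_i(1-t_i)/t_i. \tag{1.3}$$

This *reflection* replaces $t_i$ by $1-t_i$. It changes neither $\rho_i$ nor $x$, so it never makes another reflection necessary.

Progress is measured by $\ln\det H$, which new quasigradients raise and reflections lower. A direct estimate allows the losses to be about four times the gains. We therefore divide the quasigradients into groups, each with its own matrix. A reflection harms only one group. A new quasigradient is placed in the group where it has most effect, and this turns the balance.

**2. The algorithm.** Let $X\subset R^n$ be a convex compactum with non-empty interior, contained in a known ball. After a shift and a change of scale we may assume that this ball is $\|z\|\le\sqrt n$. Put

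$$\Theta=\max\{1,\ 2(\operatorname{vol}X)^{-1/n}\}. \tag{2.1}$$

The ball contains the cube $[-1,1]^n$, so $\Theta=1$ when $X$ is the ball or this cube. In general $\Theta\le R/r$, if the original enclosing ball has radius $R$ and $X$ contains some ball of radius $r$.

At a point $x^s$ the oracle returns a vector $\xi^s$ and declares the iteration to be of one of two types:

1) *separating*: $\xi^s\ne0$ and $(\xi^s,x^s-z)\ge0$ for all $z\in X$;

2) *productive*: $x^s\in X$, and $\xi^s$ is for the present arbitrary.

The algorithm keeps a set $A$ of $m$ indices, divided into 25 possibly empty groups $A_1,\dots,A_{25}$. For $i\in A$ it stores $x^i$, $\xi^i$ and $\gamma_i>0$. We write

$$a_i=\gamma_i\xi^i,\qquad l_i(z)=(a_i,x^i-z),\qquad Q(z)=\|z\|^2+\sum_{i\in A}(1-l_i(z))^2,$$

$$H_j=\frac1{25}I+\sum_{i\in A_j}a_ia_i^{\mathsf T},\qquad H=\sum_{j=1}^{25}H_j.$$

The minimum point $x$ of $Q$ is called the *centre*. The following quantities always refer to the current data and centre:

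$$t_i=l_i(x),\qquad r_i=1-t_i,\qquad \rho_i=\gamma_ir_i,$$

$$h_i=(a_i,H^{-1}a_i),\qquad d_i=(a_i,H_j^{-1}a_i)\quad(i\in A_j),$$

$$S=\sum_{i\in A}r_it_i,\qquad G=S+\sqrt n\,\|x\|-\|x\|^2.$$

Since $Q$ is quadratic,

$$x+\sum_{i\in A}r_ia_i=0,\qquad Q(x+u)=Q(x)+(u,Hu). \tag{2.2}$$

The first equation characterizes the centre and coincides with (1.1). By *adjustment* we mean applying (1.3) to every $i\in A$ with $t_i>3/5$.

*Algorithm.* The iteration limit $N$ is given. Initially $A$ is empty, $x=0$ and $s=0$.

*Step 1.* If $m=1200n$, delete an index minimizing $r_i^2+8h_i+2d_i$, find the new centre, and perform the adjustment.

*Step 2.* Put $x^s=x$ and call the oracle. If $\xi^s=0$, stop.

*Step 3.* Put $\gamma_s=\frac15(\xi^s,H^{-1}\xi^s)^{-1/2}$, and choose a group $j$ maximizing $(a_s,H_j^{-1}a_s)$.

*Step 4.* Move to $x=x^s-\frac{25}{26}H^{-1}a_s$, and then insert $s$ in $A_j$.

*Step 5.* Perform the adjustment.

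*Step 6.* If $G<0$ or $s+1=N$, stop. Otherwise increase $s$ by one and return to Step 1.

On stopping at Step 6, let $J$ be the set of productive indices in $A$, and put

$$Y=\sum_{i\in J}\rho_i,\qquad \lambda_i=\rho_i/Y,\qquad \bar x=\sum_{i\in J}\lambda_ix^i. \tag{2.3}$$

On stopping at Step 2, put $J=\{s\}$, $\lambda_s=1$, $\bar x=x^s$. No function values are used.

**3. A general estimate for the Cesàro mean.**

**Theorem 1.** *Let $X$ be as in Section 2, and let*

$$\varepsilon_N=\Theta\exp\Big(13-\frac N{200n}\Big)\le1.$$

*Consider any sequence of oracle answers of types 1) and 2). Let $V$ satisfy $(\xi^s,z-x^s)\le V$ for all $z\in X$ and all productive $s$; the algorithm need not know $V$. Then $J$ is non-empty, the $\lambda_i$ are positive, and*

$$\max_{z\in X}\sum_{i\in J}\lambda_i(\xi^i,x^i-z)\le\varepsilon_NV. \tag{3.1}$$

*The run takes $O(N)$ rank-one updates and $O(Nn^2)$ operations in all, and stores $O(n^2)$ numbers. The implied constants are absolute.*

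*Proof.* We follow the two quantities

$$E=m-Q(x),\qquad \Psi=\sum_{j=1}^{25}\ln\det(25H_j)-5E,$$

both of which are initially zero. We shall use the identity $\det(B+caa^{\mathsf T})=(1+c(a,B^{-1}a))\det B$. The definitions give $0\le h_i,d_i<1$, and on taking traces,

$$\sum_{i\in A}h_i\le n,\qquad \sum_{i\in A}d_i\le25n. \tag{3.2}$$

**Lemma 1.** *For every $z\in X$,*

$$\sum_{i\in A}r_il_i(z)\le G\le\frac{m+n}4. \tag{3.3}$$

*If $G\ge0$, then $E\ge-n$ and $\sum r_i^2\le m+n/2$.*

*Proof.* We have $l_i(z)=t_i-(a_i,z-x)$. By (2.2), the sum in (3.3) equals $S+(x,z-x)$, which is at most $G$. The second inequality follows from $t(1-t)\le1/4$ and $\sqrt n\,\|x\|-\|x\|^2\le n/4$.

Let $G\ge0$. Since $1-r_i^2=2r_it_i+t_i^2$,

$$m-\sum r_i^2\ge2S\ge2\|x\|^2-2\sqrt n\,\|x\|\ge-\frac n2.$$

Also $E=m-\sum r_i^2-\|x\|^2\ge\|x\|^2-2\sqrt n\,\|x\|\ge-n$. The lemma is proved.

The next three lemmas describe the three operations on the stored data.

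**Lemma 2 (insertion).** *The point found at Step 4 is the new centre. The new index has $t_s=1/26$, and every other $t_i$ changes by less than $1/5$. The quantity $E$ increases by $1/26$, and $\Psi$ increases by at least $1/2$.*

*Proof.* Let $a=a_s$, and let $x,Q,H,H_j$ refer to the state before insertion. Then $(a,H^{-1}a)=1/25$. The new quadratic function, at the point $x+u$, is

$$Q(x)+(u,Hu)+(1+(a,u))^2.$$

Its minimum is attained at $u=-\frac{25}{26}H^{-1}a$ and equals $Q(x)+\frac{25}{26}$. Hence $t_s=-(a,u)=1/26$, and $E$ increases by $1/26$. For an old index,

$$(a_i,u)^2\le(u,Hu)=\frac{25}{676}<\frac1{25}.$$

Put $v=H^{-1}a$. Since $\sum_j(v,H_jv)=1/25$, some group has $(v,H_jv)\le1/625$. By the Cauchy inequality,

$$\frac1{625}=(a,v)^2\le(a,H_j^{-1}a)(v,H_jv),$$

so that $(a,H_j^{-1}a)\ge1$ for this group. The same therefore holds for the group chosen at Step 3, whose determinant is at least doubled. Thus $\Psi$ increases by at least $\ln2-5/26>1/2$.

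**Lemma 3 (reflection).** *Let $3/5<t_i\le4/5$. Operation (1.3) leaves the centre and all $t_k$ with $k\ne i$ unchanged, and replaces $t_i$ by $1-t_i$. The quantity $E$ decreases by more than $1/5$, and $\Psi$ does not decrease.*

*Proof.* Write $t=t_i$ and $q=(1-t)/t$. Both $a_i$ and $l_i$ are multiplied by $q$. At the old centre the new residual is $1-qt=t$, and $t\cdot qa_i=(1-t)a_i$. The first equation of (2.2) is thus preserved, and the centre does not move.

The value $Q(x)$ increases by $t^2-(1-t)^2=2t-1>1/5$. The determinant of the group containing $i$ is multiplied by $1-(1-q^2)d_i\ge q^2$. Hence the increment of $\Psi$ is at least

$$5(2t-1)-2\ln\frac t{1-t}.$$

This function is concave in $[1/2,4/5]$. It vanishes at $1/2$ and equals $3-2\ln4>0$ at $4/5$, so it is non-negative throughout the interval.

**Lemma 4 (deletion).** *Let $m=1200n$ and $G\ge0$. The deletion at Step 1 changes every remaining $t_k$ by less than $1/5$. It increases $E$ by at most $1/20$, and decreases $\Psi$ by at most $1/4$.*

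*Proof.* We omit the subscript of the deleted index. A minimum does not exceed the mean, so Lemma 1 and (3.2) give

$$r^2+8h+2d\le1+\frac{1/2+8+50}{1200}<1.05. \tag{3.4}$$

Put $H'=H-aa^{\mathsf T}$, so that $(a,(H')^{-1}a)=h/(1-h)$. The new quadratic function, at $x+u$, is

$$Q(x+u)-(r+(a,u))^2=Q(x)-r^2-2r(a,u)+(u,H'u).$$

Its minimum is attained at $u=r(H')^{-1}a$ and equals $Q(x)-r^2/(1-h)$.

By (3.4), $h\le1.05/8$ and $8hr^2\le(1.05/2)^2$. Hence, for every remaining index $k$,

$$(a_k,u)^2\le(u,H'u)=\frac{r^2h}{1-h}\le\frac{1.05^2}{32(1-1.05/8)}<\frac1{25}.$$

Since $r^2/(1-h)<8$, the increment of $E$ is

$$\frac{r^2}{1-h}-1=r^2+\frac{r^2h}{1-h}-1\le r^2+8h-1\le\frac1{20}.$$

One group determinant is multiplied by $1-d$. Here $d\le0.525$, so $-\ln(1-d)\le d/(1-d)\le10d$. The decrease of $\Psi$ is therefore at most $5(r^2+8h+2d-1)\le1/4$. The lemma is proved.

We return to the theorem. We claim that initially, and after every completed iteration,

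$$m\le1200n,\qquad \gamma_i>0,\qquad t_i\le3/5\quad(i\in A). \tag{3.5}$$

Every iteration starts with $G\ge0$: initially $G=0$, and afterwards Step 6 ensures it. Thus Lemma 4 applies whenever a deletion is made. If all $t_i\le3/5$ before a deletion or insertion, then all $t_i\le4/5$ after it, by Lemmas 2 and 4. Lemma 3 then applies to every reflection in the ensuing adjustment. This adjustment restores (3.5), reflecting each index at most once. The claim follows by induction. The same lemmas show that each completed iteration increases $\Psi$ by at least $1/4$.

If the algorithm stops at Step 2, the iteration is productive and (3.1) is trivial. Suppose that it stops at Step 6. By (3.5), $r_i\ge2/5$ and $\rho_i>0$. For separating indices $l_i\ge0$ in $X$, so (3.3) gives

$$\sum_{i\in J}\rho_i(\xi^i,x^i-z)\le G,\qquad z\in X. \tag{3.6}$$

If $G<0$, then $J$ is non-empty and $V\ge0$, and (3.1) follows.

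It remains to consider the case when $N$ iterations have been made and $G\ge0$. Then $\Psi\ge N/4$ and $E\ge-n$. The matrix $H$ is the mean of the matrices $25H_j$, so by concavity of $\ln\det$,

$$\ln\det H\ge\frac{\Psi+5E}{25}\ge\frac N{100}-\frac n5.$$

Equivalently,

$$(\det H)^{1/(2n)}\ge\Theta e^{12.9}/\varepsilon_N. \tag{3.7}$$

We show that this forces the sum of steps $Y$ to be large. For $z\in X$, only productive indices can have $l_i(z)<0$, and for these $-r_il_i(z)\le\rho_iV$. By (3.3),

$$\sum_{i\in A}r_i|l_i(z)|\le G+2YV.$$

Using $r_i\ge2/5$, $G\le1201n/4$ and $\sum_k|z_k|\le n$, we obtain

$$\sum_{k=1}^n|z_k|+\sum_{i\in A}|l_i(z)|\le W:=752n+5YV,\qquad z\in X. \tag{3.8}$$

Let $B$ be the matrix whose $m+n$ rows are the gradients of the affine functions $z_k$ and $l_i$. Then $B^{\mathsf T}B=H$. By the Cauchy–Binet formula, $\det H$ is the sum of the squares of its $\binom{m+n}n\le(1201e)^n$ minors of order $n$. Hence some $n$ of these functions define an affine map of $R^n$ whose Jacobian has modulus at least $(\det H)^{1/2}(1201e)^{-n/2}$.

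By (3.8), this map takes $X$ into the set $\sum_k|w_k|\le W$, which has volume $(2W)^n/n!\le(2eW/n)^n$. Comparing volumes and using (2.1), we get

$$\frac2\Theta\cdot\frac{(\det H)^{1/(2n)}}{\sqrt{1201e}}\le\frac{2eW}n.$$

Since $e\sqrt{1201e}<156$ and $e^{12.9}>390000$, estimate (3.7) gives $W\ge2500n/\varepsilon_N$. As $\varepsilon_N\le1$,

$$YV\ge\frac{(2500-752)n}{5\varepsilon_N}>\frac{1201n}{4\varepsilon_N}\ge\frac G{\varepsilon_N}.$$

In particular $Y>0$. Dividing (3.6) by $Y$ proves (3.1).

Finally we count operations. Suppose that $p$ reflections have been made before the last iteration starts. At that moment $G\ge0$, so Lemmas 1–4 give

$$-n\le E\le N\Big(\frac1{26}+\frac1{20}\Big)-\frac p5,\qquad\text{whence}\quad p\le5n+\frac N2.$$

The last iteration adds at most $2400n$ reflections. Since $\varepsilon_N\le1$ implies $N\ge2600n$, there are $O(N)$ insertions, deletions and reflections in all.

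We store $H^{-1}$, the 25 matrices $H_j^{-1}$, and the numbers $h_i,d_i$. Each of the three operations adds a matrix $caa^{\mathsf T}$ to $H$ and to one $H_j$, where $c=1$, $-1$ or $q^2-1$. With $v=H^{-1}a$, the updates are

$$H^{-1}\to H^{-1}-\frac{c\,vv^{\mathsf T}}{1+c(a,v)},\qquad h_k\to h_k-\frac{c\,(a_k,v)^2}{1+c(a,v)},$$

the second for all unchanged vectors $a_k$. The same formulas, with $H_j$ in place of $H$, update $H_j^{-1}$ and the $d_k$ of that group. For a new or reflected vector, $h_i$ and $d_i$ are computed from their definitions.

Since $m\le1200n$, these updates cost $O(n^2)$. So do the choice of group, the shift of the centre given in Lemmas 2 and 4, and the evaluation of all $t_i$ and of $G$. The stored data occupy $O(n^2)$ cells. The proof of Theorem 1 is complete.

**4. Convergence in the determinate case.** Let the oracle return a separating vector when $x^s$ is not interior to $X$, and a subgradient $\hat f_x(x^s)$ otherwise. For a ball or cube, a separating vector is found in $O(n)$ operations.

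**Theorem 2.** *Let $X$ be as in Section 2, let $f$ be convex and continuous in $X$, and let $0<\varepsilon\le1/2$. With*

$$N=\big\lceil200n\big(13+\ln(\Theta/\varepsilon)\big)\big\rceil \tag{4.1}$$

*the algorithm returns a point $\bar x\in X$ such that*

$$f(\bar x)-\min_Xf\le\varepsilon\,\big(\max_Xf-\min_Xf\big).$$

*It makes at most $N$ oracle calls and $O(n^3\ln(\Theta/\varepsilon))$ further operations. For a ball or cube, $\Theta=1$.*

*Proof.* At a productive iteration $(\xi^s,z-x^s)\le f(z)-f(x^s)$, so we can take $V=\max_Xf-\min_Xf$. For a minimum point $x^*$, convexity and (3.1) give

$$f(\bar x)-f(x^*)\le\sum_{i\in J}\lambda_i\big(f(x^i)-f(x^*)\big)\le\sum_{i\in J}\lambda_i(\xi^i,x^i-x^*)\le\varepsilon V.$$

The operation count is that of Theorem 1.

No smoothness constant or condition number enters (4.1). We also obtain a result for the problem in which cutting-plane methods are usually compared.

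**Corollary.** *Let a convex compactum be given by a separation oracle, lie in a known ball of radius $R$, and contain some ball of radius $r$. Then a point of it is found deterministically with at most $\lceil200n(13+\ln(R/r))\rceil$ oracle calls and $O(n^3\ln(2R/r))$ further operations.*

Indeed, take this set as $X$ and declare an iteration productive when $x^s\in X$. By Theorem 1, such an iteration occurs.

**5. Convergence in the stochastic case.** Theorem 1 does not require the productive vectors to be subgradients of any function. It can therefore be applied to each realization of the noise.

Let $X$ and $f$ be as in Theorem 2, let $c_1$ be the diameter of $X$, and let $x^*$ be a minimum point. Let $B^s$ be the $\sigma$-algebra of the observations made before iteration $s$. At an interior point $x^s$ we take as $\xi^s$ the mean of $k$ observations, conditionally independent given $B^s$. Writing $\mathrm M$ for expectation, we assume that each observation $\zeta$ satisfies

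$$\mathrm M(\zeta\mid B^s)=\hat f_x(x^s)+b^s,\qquad \|b^s\|\le\bar b,\qquad \|\zeta\|\le c_2, \tag{5.1}$$

and that, for some $\sigma>0$ and all real $u$,

$$\mathrm M\Big(\exp\big\{u\,(\zeta-\hat f_x(x^s)-b^s,\ x^*-x^s)\big\}\ \Big|\ B^s\Big)\le\exp(u^2\sigma^2/2). \tag{5.2}$$

Separating vectors are assumed exact.

**Theorem 3.** *If (5.1), (5.2) hold, $\varepsilon_N\le1$ and $0<\alpha<1$, then with probability at least $1-\alpha$,*

$$f(\bar x)-f(x^*)\le\bar bc_1+c_1c_2\varepsilon_N+\sigma\sqrt{\frac{2\ln(N/\alpha)}k}. \tag{5.3}$$

*The algorithm uses at most $Nk$ observations and $O(Nn^2+Nkn)$ operations.*

*Proof.* At a productive iteration put $\eta_s=(\xi^s-\hat f_x(x^s)-b^s,\ x^*-x^s)$. For all other $s<N$ put $\eta_s=0$. By (5.2) and the exponential Chebyshev inequality,

$$\mathrm P(\eta_s>u)\le\exp\big(-ku^2/(2\sigma^2)\big),\qquad u>0.$$

With probability at least $1-\alpha$, therefore, no $\eta_s$ exceeds the last term of (5.3). For productive $i$,

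$$f(x^i)-f(x^*)\le(\xi^i,x^i-x^*)+\bar bc_1+\eta_i.$$

We sum with the weights $\lambda_i$, use convexity, and apply (3.1) with $V=c_1c_2$. This gives (5.3).

The term $\bar bc_1$ is the same as in Theorem 1 of /1/. For $0<\delta\le c_1c_2/2$, it is approached to within $2\delta$ with

$$N=O\big(n\ln(\Theta c_1c_2/\delta)\big),\qquad k=\big\lceil2\sigma^2\delta^{-2}\ln(N/\alpha)\big\rceil.$$

For a given noise level $\sigma$, the steepness $c_2$ of a ravine thus enters only through logarithms. The observation that a cutting-plane method needs control of the noise only in the direction of the solution, and sample bounds of this type, are due to /13/. Theorem 3 obtains them with the elementary iteration of Section 2 and a weighted mean as output.

**6. Remarks on the parameters and the memory.**

1. The constants were chosen to keep the proof short, and they are large. No numerical experiments have been made, and no claim is made about speed in practice.

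2. The computation needs the groups only for Step 1. If that step is omitted, the groups become a device of the proof, and $H^{-1}$ is the only matrix to be updated. Then (3.1) holds with $\varepsilon_N$ replaced by

$$\varepsilon'_N=20\,\Theta\,w^{3/2}e^{-N/(100n)},\qquad w=1+N/n,$$

whenever $\varepsilon'_N\le1$. Indeed, in the last case of the proof we now have $\Psi\ge N/2$ and $G\le wn/4$. We can take $W=2wn+5YV$, and there are at most $(ew)^n$ minors. Comparison of volumes gives $W\ge4wn/\varepsilon'_N$, whence $YV\ge G/\varepsilon'_N$. This version stores $O(Nn)$ numbers and takes $O(N^2n)$ operations.

3. The method of /1/ stores only $O(n)$ numbers. Some loss of this advantage is unavoidable. By /14/, a deterministic method with $n^{2-\beta}$ bits of memory, $0<\beta\le1$, needs $n^{1+\beta/3}$ subgradients, up to logarithmic factors, to minimize 1-Lipschitz convex functions in the unit ball to accuracy $n^{-4}$.

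**7. Two further applications.**

*Problem I.* To find a saddle point of a continuous convex-concave function $F(u,v)$ in $X=X_1\times X_2\subset R^n$, with $X$ as in Section 2.

At an interior point $x^i=(u^i,v^i)$, let $\xi^i$ consist of a subgradient of $F$ in $u$ and a subgradient of $-F$ in $v$. For $z=(u,v)\in X$,

$$F(u^i,v)-F(u,v^i)\le(\xi^i,x^i-z).$$

Hence we can take $V=\max_XF-\min_XF$. Summing with the weights $\lambda_i$, and choosing $N$ by (4.1), we obtain for $\bar x=(\bar u,\bar v)$

$$\max_{v\in X_2}F(\bar u,v)-\min_{u\in X_1}F(u,\bar v)\le\varepsilon V.$$

The cost is that of Theorem 2. No auxiliary problem has to be solved for the weights, since they are the normalized step multipliers.

*Problem II.* To minimize an integer-valued submodular function $F$ on the subsets of $\{1,\dots,n\}$, where $F(\varnothing)=0$ and $|F|\le K$ for a known $K\ge1$.

The Lovász extension

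$$f(x)=\int_0^1F(\{k:x_k\ge u\})\,du$$

is convex in $[0,1]^n$ and has the same minimum as $F$. A subgradient is obtained from one sorting and $n$ values of $F$ /15/. Theorem 2 with $\varepsilon=1/(4K)$ gives $f(\bar x)\le\min F+1/2$. One of the at most $n+1$ level sets of $\bar x$ has value at most $f(\bar x)$, and by integrality it is a minimizer.

The problem is thus solved deterministically with $O(n^2\ln(2K))$ evaluations of $F$ and $O(n^3\ln(2K))$ operations on real numbers. The corresponding bounds from /7, 8/ contain $\ln(nK)$, and require randomization and fast matrix multiplication.
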